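# Nearly Steepest Coordinate Descent in Nearly Linear Time per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a coordinate selection rule for convex problems $\min_x \ell(Ax)+\sum_i\Psi_i(x_i)$, with $\ell$ smooth and $A\in\mathbb R^{d\times n}$. With high probability, it attains a $1-\eta$ fraction of the one step progress of steepest coordinate descent in *every* iteration. An iteration takes amortized time $O(d)+\tilde O(n/\eta^2)$ instead of $O(nd)$, plus one pass over the data initially and whenever the steepest progress halves. At comparable cost, the rule of Stich, Raj and Jaggi is only guaranteed to match uniform selection, whose progress can be $n$ times smaller. We also prove that the Gauss-Southwell-q rule has the linear rate $1-\mu_1/L$ for every separable convex regularizer, which answers a question of Nutini et al. Our rule inherits this rate.

## 1. Introduction

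Coordinate descent (CD) methods are widely used to fit linear models because one iteration touches only one column of the data matrix $A\in\mathbb R^{d\times n}$. With uniform selection of the coordinate (UCD), an iteration takes time $O(d)$ (Nesterov, 2012; Richtárik & Takáč, 2014). Selecting the steepest coordinate (SCD) can save a factor of up to $n$ in the number of iterations (Nutini et al., 2015). However, computing the gradient to find this coordinate takes time $O(nd)$.

Several works try to keep the saving without this cost. Stich et al. (2017a) introduced approximate steepest coordinate descent (ASCD), which maintains an interval around each gradient entry. Their main theorem places its one step progress between those of UCD and SCD,
$$\tau_{\rm UCD}\le\tau_{\rm ASCD}\le\tau_{\rm SCD}.\tag{1}$$
Safe adaptive sampling (Stich et al., 2017b) computes the best sampling distribution for such intervals, and is guaranteed to match fixed importance sampling. Another approach reduces the selection to nearest neighbor or inner product search (Dhillon et al., 2011; Karimireddy et al., 2019), or subsamples the gradient (Rakotomamonjy et al., 2015). These searches become difficult when the residual is almost orthogonal to all columns, as is typical near a solution.

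In this paper we propose multiscale steepest coordinate descent (MSCD). It satisfies (1), and with high probability each of its steps also has progress at least $(1-\eta)\tau_{\rm SCD}$. To our knowledge, it is the first rule with this property whose amortized cost is nearly linear in $n+d$ for arbitrary data. It rests on the observation that in $k$ steps of CD the residual moves a distance of order $\sqrt k$ rather than $k$. The effect of $k$ steps on the whole gradient can therefore be estimated from $\tilde O(k)$ rows of $A$.

The estimation tools are known. Clipped $\ell_2$-sampling is due to Clarkson et al. (2012), and Carmon et al. (2019) apply it to differences of iterates. Dyadic decompositions of time appear in private counting and optimization (Dwork et al., 2010; Asi et al., 2021) and in interior point methods (van den Brand et al., 2020). The closest data structure is that of Carmon et al. (2024), which we discuss in Sec. 4.

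**Structure of the Paper and Contributions.** In Sec. 2 we (i) prove the rate $1-\mu_1/L$ for SCD on composite functions and (ii) bound the displacement of CD iterates. In Sec. 3 we (iii) define MSCD and state our main result, Theorem 3.3. Its two ingredients are the accuracy of the estimates (Sec. 4) and their cost (Sec. 6). In Sec. 5 we (iv) extend the result to sparse data and to the general oracle model of ASCD.

**Notation.** We minimize $F(x)=f(x)+\Psi(x)$, where $\Psi(x)=\sum_{i=1}^n\Psi_i([x]_i)$. Each $\Psi_i$ is proper, closed and convex. The function $f\colon\mathbb R^n\to\mathbb R$ is convex, differentiable and coordinate-wise $L$-smooth, so that
$$f(x+\gamma e_i)\le f(x)+\gamma\nabla_if(x)+\tfrac L2\gamma^2.\tag{2}$$
We assume that a minimizer $x^\star$ exists and write $F^\star=F(x^\star)$. Let $D(x',x):=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge0$. The function $f$ is $\mu_q$-strongly convex in the $q$-norm if $D(x',x)\ge\frac{\mu_q}2\|x'-x\|_q^2$ for all $x,x'\in\mathbb R^n$. The symbol $\tilde O$ hides logarithms of $n$, $d$, the number of iterations and the inverse failure probability.

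## 2. Steepest Coordinate Descent

For $x\in\operatorname{dom}\Psi$ and $g\in\mathbb R$, define the progress along coordinate $i$ by
$$\tau_i(x,g):=\max_{\gamma\in\mathbb R}\Big\{-g\gamma-\tfrac L2\gamma^2-\Psi_i([x]_i+\gamma)+\Psi_i([x]_i)\Big\},\tag{3}$$
and let $\tau_i(x):=\tau_i(x,\nabla_if(x))$. A CD method selects $i_t$ and sets
$$x_{t+1}=x_t+\gamma_te_{i_t},\tag{4}$$
where $\gamma_t$ attains the maximum that defines $\tau_{i_t}(x_t)$. The expression in (3) is $L$-strongly concave in $\gamma$ and vanishes at $0$. Together with (2), this gives
$$F(x_t)-F(x_{t+1})\ge\tau_{i_t}(x_t)\ge\tfrac L2\gamma_t^2.\tag{5}$$
By SCD we mean the GS-q rule (Tseng & Yun, 2009), which maximizes $\tau_i(x_t)$. Accordingly,
$$\tau_{\rm UCD}(x):=\tfrac1n\textstyle\sum_i\tau_i(x),\qquad\tau_{\rm SCD}(x):=\max_i\tau_i(x).$$
For $\Psi\equiv0$ these equal $\frac1{2nL}\|\nabla f(x)\|_2^2$ and $\frac1{2L}\|\nabla f(x)\|_\infty^2$, the quantities in (1).

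### 2.1 Convergence analysis

All theorems of this section follow from one inequality.

**Lemma 2.1.** *Let $x,x+h\in\operatorname{dom}\Psi$, and choose $w_i\ge1$ for each $i$ with $h_i\neq0$. Then*
$$F(x)-F(x+h)+D(x+h,x)\le\sum_{i:\,h_i\ne0}\Big(w_i\,\tau_{\rm SCD}(x)+\frac{Lh_i^2}{2w_i}\Big).\tag{6}$$

*Proof.* The left side equals $\sum_i\phi_i(h_i)$, where $\phi_i(\gamma):=-\gamma\nabla_if(x)-\Psi_i([x]_i+\gamma)+\Psi_i([x]_i)$. Each $\phi_i$ is concave with $\phi_i(0)=0$. Hence $\phi_i(h_i)\le w_i\phi_i(h_i/w_i)\le w_i\big(\tau_i(x)+\frac L2(h_i/w_i)^2\big)$. ∎

**Strongly Convex Objectives.** Nutini et al. (2015) prove the rate $1-\mu_1/L$ for $\Psi\equiv0$. In their Sec. 8 they leave open whether GS-q has this rate in general. Karimireddy et al. (2019) obtain $(1-\mu_1/L)^{\lceil t/2\rceil}$ after $t$ modified steps for the $\ell_1$-regularizer, and a related bound for boxes. Rates in terms of $\mu_1$ are also known for rules that may change several coordinates at once (Song et al., 2017; Ramesh et al., 2023). We answer the question affirmatively.

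**Theorem 2.2.** *If $f$ is $\mu_1$-strongly convex in the $1$-norm, then $L/\mu_1\ge n$, and for all $x\in\operatorname{dom}\Psi$,*
$$\tau_{\rm SCD}(x)\ge\frac{\mu_1}L\big(F(x)-F^\star\big).$$
*In particular, every step of SCD satisfies $F(x_{t+1})-F^\star\le(1-\mu_1/L)(F(x_t)-F^\star)$.*

*Proof.* We apply (6) to $h=x^\star-x$ and round the small entries of $h$ at random to a common magnitude. By (2), the cost of the rounding is at most $L/2$ times its variance, and the right side of (6) has exactly this slack. The full argument is in Appendix A. ∎

**Convex Objectives.** Without strong convexity we have the following bound, also proved in Appendix A.

**Theorem 2.3.** *For all $x\in\operatorname{dom}\Psi$,*
$$F(x)-F^\star\le n\,\tau_{\rm SCD}(x)+\|x-x^\star\|_1\sqrt{2L\,\tau_{\rm SCD}(x)}.$$
*For $\Psi\equiv0$ the first term on the right can be omitted.*

### 2.2 Displacement of the iterates

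The steepest progress at one iterate controls the entire later trajectory, whichever coordinates are selected.

**Theorem 2.4.** *For every sequence (4) and all $s\le t$,*
$$D(x_t,x_s)\le(t-s)\,\tau_{\rm SCD}(x_s),\tag{7}$$
$$F(x_s)-F(x_t)\le4(t-s)\,\tau_{\rm SCD}(x_s).\tag{8}$$

*Proof.* Let $h=x_t-x_s$ and $\Delta=F(x_s)-F(x_t)$. Suppose coordinate $i$ is selected $k_i$ times in iterations $s,\dots,t-1$. By Cauchy-Schwarz and (5),
$$\sum_{i:\,h_i\ne0}\frac{Lh_i^2}{2k_i}\le\sum_{u=s}^{t-1}\frac L2\gamma_u^2\le\Delta.$$
For $\theta\ge1$, Lemma 2.1 with $w_i=\theta k_i$ therefore gives
$$\Delta+D(x_t,x_s)\le\theta(t-s)\tau_{\rm SCD}(x_s)+\Delta/\theta.$$
The choice $\theta=1$ yields (7), and $\theta=2$ yields (8). ∎

### 2.3 Lower bounds

Let $f(x)=\frac12\|x-\mathbf 1\|_2^2$, $\Psi\equiv0$ and $x_0=0$, so that $L=1$ and $\mu_1=1/n$. Then Theorem 2.2 holds with equality at $x_0$. For SCD, (7) holds with equality for $s=0$ and all $t\le n$.

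The left inequality in (1) cannot be improved for ASCD in general. Consider least squares with unit columns, the default initialization of ASCD, and its zero oracle (called $g^3$ by Stich et al., 2017a). Each step is an exact line search, so the gradient estimate stays at zero and no coordinate is ever discarded. ASCD then coincides with UCD, and its progress is $\tau_{\rm SCD}/n$ whenever the gradient has one nonzero entry.

### 2.4 The complexity of the GS-q rule

Except in Theorem 5.2, we now consider the linear models for which Stich et al. (2017a) construct their oracles:
$$f(x)=\ell(Ax),\qquad L\ge M\max_i\|a_i\|_2^2.\tag{9}$$
Here $a_i$ is the $i$-th column of $A$, and $\ell\colon\mathbb R^d\to\mathbb R$ is convex with $M$-Lipschitz gradient. Examples are ridge regression, the Lasso, logistic regression and the dual SVM.

We count arithmetic operations and random draws at unit cost. We assume that $\nabla\ell$ takes time $O(d)$, that (3) can be solved in time $O(1)$, and that $A$ is accessible by rows and by columns.

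Call $y_t:=\nabla\ell(Ax_t)$ the *residual*, so that $\nabla f(x_t)=A^\top y_t$. If $Ax_t$ is maintained, the residual and any single partial derivative cost $O(d)$, while the full gradient costs $O(nd)$. Smooth convex functions satisfy
$$\|\nabla\ell(z')-\nabla\ell(z)\|_2^2\le2M\big(\ell(z')-\ell(z)-\langle\nabla\ell(z),z'-z\rangle\big)$$
(Nesterov, 2004, Thm. 2.1.5). Thus (7) implies
$$\|y_t-y_s\|_2^2\le2M(t-s)\,\tau_{\rm SCD}(x_s).\tag{10}$$

## 3. Algorithm

We rank the coordinates by the scores $\sigma_i(x,g):=\sqrt{2L\tau_i(x,g)}$ and write $\sigma_i(x):=\sigma_i(x,\nabla_if(x))$. For $\Psi\equiv0$ the score is $|g|$.

MSCD runs in phases. A phase starts at some iteration $s$ with an exact gradient, whose largest score $G$ fixes a tolerance $\zeta$. Later estimates are built from changes of the residual over dyadic time intervals. The routine $\mathrm{Est}(v,\zeta)$, defined in Sec. 4, approximates $A^\top v$. The phase ends when the proposed coordinate has true score below $G/2$.

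> **Algorithm 1: Multiscale SCD (MSCD)**
>
> **Input:** $x_0\in\operatorname{dom}\Psi$, horizon $T$, parameters $\eta,p\in(0,\frac12]$.
>
> Set $K:=\lceil\log_2(2d)\rceil$ and $\Lambda:=\ln(2nT^2/p)$. **For** $t=0,\dots,T-1$:
>
> 1. *Residual.* Compute $y_t$.
> 2. *Estimate* (only if $t>0$). Let $b$ be the largest power of two dividing $t-s$. If $b\ge2^K$, set $\tilde g_t:=A^\top y_t$. Otherwise set $\tilde g_t:=\tilde g_{t-b}+\mathrm{Est}(y_t-y_{t-b},\zeta)$. Choose $j_t\in\arg\max_i\sigma_i(x_t,[\tilde g_t]_i)$.
> 3. *New phase* (only if $t=0$ or $\sigma_{j_t}(x_t)<G/2$). Overwrite $\tilde g_t:=A^\top y_t$ and $j_t\in\arg\max_i\sigma_i(x_t)$. Set $s:=t$, $G:=\sigma_{j_t}(x_t)$ and $\zeta:=\eta G/8$. Stop if $G=0$.
> 4. *Step.* Draw $j_t'$ uniformly from $\{1,\dots,n\}$. Let $i_t\in\{j_t,j_t'\}$ maximize $\tau_{i_t}(x_t)$, and perform (4).

If the algorithm stops, then $x_t$ is optimal by Theorem 2.3.

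### 3.1 Safe selection from estimates

Call a run *accurate* if every estimate computed in line 2 satisfies $\|\tilde g_t-\nabla f(x_t)\|_\infty\le\zeta$, for the value of $\zeta$ at that moment.

**Lemma 3.1.** *The score $\sigma_i(x,g)$ is $1$-Lipschitz in $g$.*

*Proof.* Let $\gamma$ attain the maximum in (3). As in (5), $L|\gamma|\le\sigma_i(x,g)$. By strong concavity, for every $\xi\in\mathbb R$,
$$\tau_i(x,g+\xi)\le\max_{\gamma'}\Big\{\tau_i(x,g)-\tfrac L2(\gamma'-\gamma)^2-\xi\gamma'\Big\}=\tau_i(x,g)-\xi\gamma+\frac{\xi^2}{2L}.$$
Multiplying by $2L$ gives $\sigma_i(x,g+\xi)^2\le(\sigma_i(x,g)+|\xi|)^2$. ∎

**Lemma 3.2.** *In an accurate run, every step satisfies $\tau_{i_t}(x_t)\ge(1-\eta)\tau_{\rm SCD}(x_t)$. The number of phases started during the first $t$ steps is at most*
$$P_t:=1+\log_2\frac{\tau_{\rm SCD}(x_0)}{\min_{u<t}\tau_{\rm SCD}(x_u)}.$$

*Proof.* Let $G_t:=\max_i\sigma_i(x_t)$. By Lemma 3.1, the index chosen in line 2 satisfies
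$$G_t\le\sigma_{j_t}(x_t)+2\zeta=\sigma_{j_t}(x_t)+\eta G/4.$$
If the phase continues, then $G\le2\sigma_{j_t}(x_t)$, and so $G_t\le(1+\eta/2)\sigma_{j_t}(x_t)$. The first claim follows from $(1+\eta/2)^{-2}\ge1-\eta$.

Otherwise line 3 selects a steepest coordinate, and $G_t<G/2+\eta G/4\le5G/8$. Thus $\tau_{\rm SCD}$ shrinks by a factor $25/64<1/2$ or better from the start of one phase to the start of the next. ∎

**Convergence Rate Guarantee.** We can now state the main result. Part (i) is the guarantee (1) of ASCD, and part (ii) closes the gap between its two sides.

**Theorem 3.3.** *Run MSCD on a problem of the form (9).*

*(i) In every step, conditionally on the previous iterations,*
$$\tau_{\rm UCD}(x_t)\le\mathbb E[\tau_{i_t}(x_t)]\le\tau_{\rm SCD}(x_t).$$

*Moreover, with probability at least $1-p$, both of the following hold.*

*(ii) In every step,*
$$(1-\eta)\,\tau_{\rm SCD}(x_t)\le\tau_{i_t}(x_t)\le\tau_{\rm SCD}(x_t).$$

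*(iii) For every $t\le T$, the first $t$ steps take total time*
$$O\Big(t\Big(d+\frac n{\eta^2}\log^2(2d)\log\frac{2nT}p\Big)+nd\,P_t\Big).$$

*Proof.* Part (i) holds because $\tau_{i_t}(x_t)\ge\tau_{j'_t}(x_t)$ and $j'_t$ is uniform. By Lemma 4.2 below, the run is accurate with probability at least $1-p$. For accurate runs, (ii) is Lemma 3.2, and (iii) is proved in Sec. 6. ∎

The theorem needs no sparsity, incoherence or strong convexity, and no gap between the gradient entries. It yields the following rates, proved in Appendix A. Write $\Delta_t:=F(x_t)-F^\star$ and $R_1:=\sup\{\|x-x^\star\|_1:F(x)\le F(x_0)\}$.

**Corollary 3.4.** *Fix $\eta$ and let $0<\epsilon\le\Delta_0/2$. With probability at least $1-p$, MSCD satisfies the following, where $T$ is set to the respective iteration bound.*

*(a) If $f$ is $\mu_1$-strongly convex in the $1$-norm, then $\Delta_t\le(1-(1-\eta)\mu_1/L)^t\Delta_0$. Accuracy $\epsilon$ is reached in time $\tilde O\big((n+d)\frac L{\mu_1}\log\frac{\Delta_0}\epsilon\big)$.*

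*(b) If $\Psi\equiv0$, then $\Delta_t\le\frac{2LR_1^2}{(1-\eta)t}$. Accuracy $\epsilon$ is reached in time $\tilde O\big(nd+(n+d)LR_1^2/\epsilon\big)$.*

*(c) In general, accuracy $\epsilon$ is reached within $O\big(n\log\frac{\Delta_0}\epsilon+LR_1^2/\epsilon\big)$ steps.*

In case (a), the corresponding time bounds are $O(nd\frac L{\mu_1}\log\frac{\Delta_0}\epsilon)$ for SCD and $O(nd\frac L{\mu_2}\log\frac{\Delta_0}\epsilon)$ for UCD, where $\mu_2/n\le\mu_1\le\mu_2$. For $d=\Omega(n)$ and up to logarithms, our bound improves on the first by a factor $n$ and on the second by a factor $n\mu_1/\mu_2\in[1,n]$.

## 4. Approximate Gradient Update

We now define $\mathrm{Est}(v,\zeta)$, which is the clipped estimator of Clarkson et al. (2012) with a sample size adapted to $v$. For $v=0$ it returns $0$. Otherwise let
$$m:=\Big\lceil\frac{4K\Lambda L\|v\|_2^2}{M\zeta^2}\Big\rceil,\qquad\beta:=\frac\zeta{2\Lambda}.\tag{11}$$
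If $m\ge d$, it returns $A^\top v$. If $m<d$, it draws fresh independent row indices $k_1,\dots,k_m$ with $\Pr[k_l=k]=v_k^2/\|v\|_2^2$ and returns the vector $z$ with entries
$$z_i:=\sum_{l=1}^m\operatorname{clip}_\beta\Big(\frac{A_{k_li}\|v\|_2^2}{m\,v_{k_l}}\Big).$$
Here $\operatorname{clip}_\beta$ is the projection onto $[-\beta,\beta]$. The alias method (Vose, 1991) draws each index in constant time after linear preprocessing. A call therefore takes time $O(n+d+mn)$.

**Lemma 4.1.** *For every $v$, every $i$ and either sign, the output $z$ satisfies*
$$\mathbb E\exp\big(\pm(z_i-\langle a_i,v\rangle)/\beta\big)\le e^{\Lambda/K}.$$

**Lemma 4.2.** *A run of MSCD is accurate with probability at least $1-p$.*

*Proof.* Each estimate $\tilde g_t$ is the sum of an exact gradient and at most $K$ outputs of $\mathrm{Est}$. Each output is sampled after its input has been determined. Hence the bounds of Lemma 4.1 multiply, although the iterates depend on earlier samples. Both lemmas are proved in full in Appendix B. ∎

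**Comparison with matrix-vector maintenance.** For unit columns and a non-adaptive sequence $y_t$, the data structure of Carmon et al. (2024) maintains $A^\top y_t$ to accuracy $\zeta$ in time $\tilde O\big(nd+n(\sum_t\|y_{t+1}-y_t\|_2/\zeta)^2\big)$. For $N$ steps of comparable length this is quadratic in $N$. With periodic restarts and constant $\eta$, it amounts to $\tilde O(n\sqrt d)$ per step. Our cost is linear in $N$ because we use the displacement (10) in place of the path length.

For quadratic $\ell$ one can also update the gradient exactly in time $O(n)$. This requires computing and storing $A^\top A$, which MSCD avoids.

## 5. Extension to Sparse Data and General Oracles

Both results of this section are proved in Appendix C.

**Sparse data.** Suppose that $\ell$ is separable, with each partial derivative computable in constant time. Suppose also that $A$ has between $1$ and $c$ nonzeros in each column and between $1$ and $r$ in each row. Nutini et al. (2015) implement the exact rule in time $O(cr\log n)$ per step. For MSCD the product $cr$ becomes a sum.

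**Theorem 5.1.** *In this setting, the time in Theorem 3.3(iii) can be replaced by*
$$O\big(t\,(cK+r\eta^{-2}K^2\Lambda\log(2n))+\operatorname{nnz}(A)\,P_t\big).$$

**General oracles.** Now let $f$ be any convex, coordinate-wise $L$-smooth function. As in ASCD, assume an oracle that provides numbers $g_{ij}(x)$, for $j\neq i$, with
$$|\nabla_jf(x+\gamma e_i)-\nabla_jf(x)-\gamma g_{ij}(x)|\le\delta|\gamma|\qquad\text{for all }\gamma.$$

**Theorem 5.2.** *In this model, a variant of MSCD satisfies Theorem 3.3(i), and satisfies (ii) with probability one. It makes $n-1$ oracle queries per step. Its first $t$ steps evaluate at most $t\big(3+\frac{16n\delta}{\eta L}\big)+nP_t$ partial derivatives.*

Thus for $\delta=O(\eta L/n)$, a constant number of partial derivatives per step suffices, apart from the starts of phases. Stich et al. (2017a, Sec. 6) estimate that accuracy of order $1/n$ suffices for ASCD on a special class of functions. Theorem 5.2 holds for all $f$ and $\Psi$.

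## 6. Analysis of the Running Time

Fix an accurate run and a phase starting at iteration $s$. Suppose line 2 uses the parameters of this phase in iterations $s+1,\dots,s+N$, and put $\lambda:=\tau_{\rm SCD}(x_s)$.

The quantity $\tau_{\rm SCD}(x_u)$ is not monotone and may exceed $\lambda$ during the phase. However, (8) bounds its average, and this suffices.

**Lemma 6.1.** *Let $b$ be a power of two, and let $\mathcal T_b:=\{s+b,s+3b,s+5b,\dots\}\cap[s+1,s+N]$. Then*
$$\sum_{t\in\mathcal T_b}\|y_t-y_{t-b}\|_2^2\le98\,MN\lambda.$$

*Proof.* By Lemma 3.2 with $\eta\le\frac12$, and by (5) and (8),
$$\sum_{u=s}^{s+N-1}\tau_{\rm SCD}(x_u)\le2\big(F(x_s)-F(x_{s+N})\big)\le8N\lambda.\tag{12}$$
We may assume $b\le N$. By (10), the term $t=s+b$ is at most $2MN\lambda$.

For any other $t\in\mathcal T_b$, consider the window $W_t:=\{t-2b+1,\dots,t-b\}$. For each $u\in W_t$, (10) gives
$$\|y_t-y_{t-b}\|_2^2\le2\|y_t-y_u\|_2^2+2\|y_{t-b}-y_u\|_2^2\le12Mb\,\tau_{\rm SCD}(x_u).$$
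Averaging over the $b$ elements of $W_t$ yields
$$\|y_t-y_{t-b}\|_2^2\le12M\sum_{u\in W_t}\tau_{\rm SCD}(x_u).$$
The windows are disjoint subsets of $\{s,\dots,s+N-1\}$. By (12), these terms sum to at most $96MN\lambda$. ∎

*Proof of Theorem 3.3(iii).* We have $\zeta^2=\eta^2L\lambda/32$. By (11), a call with input $v$ has
$$m\le1+\frac{128K\Lambda\|v\|_2^2}{M\eta^2\lambda}.$$
The calls of the phase occur at the times in $\mathcal T_b$ for $b=1,2,4,\dots,2^{K-1}$. Applying Lemma 6.1 to each of these $K$ values gives
$$\sum_{\text{calls of the phase}}m=O(N\eta^{-2}K^2\Lambda).\tag{13}$$
The sampled rows therefore cost $O(Nn\eta^{-2}K^2\Lambda)$.

The case $b\ge2^K$ occurs at most $N/2^K\le N/d$ times, at total cost $O(Nn)$. Line 3 costs $O(nd)$ once per phase. All remaining work is $O(n+d)$ per step. Within the first $t$ steps, the values $N$ sum to at most $t$, and there are at most $P_t$ phases by Lemma 3.2. ∎

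## 7. Concluding Remarks

MSCD (i) is never worse than uniform selection in expected one step progress, (ii) is within a factor $1-\eta$ of steepest selection in every step with high probability, and (iii) has amortized cost nearly linear in $n+d$. These properties hold for all separable convex regularizers.

Compared with ASCD, it pays additional logarithmic factors and $P_t$ passes over the data. We have not optimized the constants or tested the method numerically, and we do not claim that the running time is optimal. Our comparisons concern selection rules for the iteration (4). Accelerated methods have a better dependence on the accuracy, and it is open whether an analogue of Theorem 2.4 holds for them.

# Appendix

## A. On Steepest Coordinate Descent

Write $\tau=\tau_{\rm SCD}(x)$ and $h=x^\star-x$. If $\tau=0$, letting $w_i\to\infty$ in (6) shows $F(x)=F^\star$, and the bounds on $F(x)-F^\star$ in Theorems 2.2 and 2.3 hold. So assume $\tau>0$.

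Put $\rho:=\sqrt{2\tau/L}$ and $S:=\{i:0<|h_i|<\rho\}$. Lemma 2.1 with $w_i=\max\{1,|h_i|/\rho\}$ gives
$$F(x)-F^\star+D(x+h,x)\le\sum_{i\notin S}L\rho|h_i|+\sum_{i\in S}\frac L2(\rho^2+h_i^2).\tag{14}$$

**Proof of Theorem 2.2.** Let $H$ be any random vector with independent, finitely supported entries. Replace the entries of $\mathbb EH$ by those of $H$ one at a time, and apply (2) each time. By independence the linear terms have mean zero. Hence
$$\mathbb E\,D(x+H,x)\le D(x+\mathbb EH,x)+\frac L2\sum_i\operatorname{Var}(H_i).\tag{15}$$
For uniform random signs, (15) and strong convexity give $\frac{\mu_1}2n^2\le\frac L2n$, that is, $L/\mu_1\ge n$. This step does not use $\tau>0$.

Now set $H_i=h_i$ for $i\notin S$. For $i\in S$, let $H_i\in\{-\rho,\rho\}$ have mean $h_i$, so that $\operatorname{Var}(H_i)=\rho^2-h_i^2$. Then
$$\tfrac L2(\rho^2+h_i^2)=L\rho|H_i|-\tfrac L2\operatorname{Var}(H_i)\qquad(i\in S).$$
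The norm $\|H\|_1$ is deterministic, and the right side of (14) equals $L\rho\|H\|_1-\frac L2\sum_i\operatorname{Var}(H_i)$. By (15) and strong convexity,
$$F(x)-F^\star\le L\rho\|H\|_1-\mathbb E\,D(x+H,x)\le L\rho\|H\|_1-\frac{\mu_1}2\|H\|_1^2\le\frac{L^2\rho^2}{2\mu_1}=\frac L{\mu_1}\tau.$$
Only $f$ is evaluated at $x+H$, so this point need not lie in $\operatorname{dom}\Psi$. The rate of SCD follows from (5). ∎

**Proof of Theorem 2.3.** For $i\in S$, the summand in (14) is at most $\tau+L\rho|h_i|$. The claim follows from $D\ge0$ and $L\rho=\sqrt{2L\tau}$. For $\Psi\equiv0$, convexity and Hölder's inequality give $F(x)-F^\star\le\|\nabla f(x)\|_\infty\|h\|_1$ directly, as in Stich et al. (2017a). ∎

**Proof of Corollary 3.4.** In an accurate run, $\Delta_{t+1}\le\Delta_t-(1-\eta)\tau_{\rm SCD}(x_t)$. We apply Theorem 3.3(iii) up to the first $t$ with $\Delta_t\le\epsilon$. We also use that $\Delta_{t+1}\le\Delta_t-\alpha\Delta_t^2$ implies $1/\Delta_{t+1}\ge1/\Delta_t+\alpha$.

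(a) The rate follows from Theorem 2.2. We have $\tau_{\rm SCD}(x_0)\le\Delta_0$, and $\tau_{\rm SCD}(x_u)\ge\mu_1\epsilon/L$ for $u<t$. Thus $P_t\le1+\log_2\frac{L\Delta_0}{\mu_1\epsilon}$. Since $nd\le dL/\mu_1$, the term $ndP_t$ is absorbed in the stated bound.

(b) Theorem 2.3 gives $\tau_{\rm SCD}(x_u)\ge\Delta_u^2/(2LR_1^2)$, which yields the rate. The first step is a steepest step and stays in the level set, so $\tau_{\rm SCD}(x_0)=\frac L2\gamma_0^2\le2LR_1^2$. Thus $P_t\le1+2\log_2(2LR_1^2/\epsilon)$.

(c) Theorem 2.3 gives $\tau_{\rm SCD}(x_u)\ge\min\{\Delta_u/(2n),\,\Delta_u^2/(8LR_1^2)\}$. So each step either multiplies $\Delta_u$ by at most $1-\frac1{4n}$, or increases $1/\Delta_u$ by at least $\frac1{16LR_1^2}$. Since $\Delta_u$ never increases, accuracy $\epsilon$ is reached after $\lceil4n\ln(\Delta_0/\epsilon)\rceil$ steps of the first kind or $\lceil16LR_1^2/\epsilon\rceil$ steps of the second. ∎

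## B. Approximate Gradient Update

**Proof of Lemma 4.1.** Only the case $v\ne0$, $m<d$ needs proof. We use an exponential moment bound in the style of Catoni (2012). For all real $u$,
$$\exp(\operatorname{clip}_1(u))\le1+u+u^2.$$
For $|u|\le1$ this is standard. For $u>1$ the right side exceeds $3>e$, and for $u<-1$ it exceeds $1>e^{-1}$.

Let $Z:=A_{ki}\|v\|_2^2/(m\beta v_k)$, where $k$ is one sampled index. Then
$$\mathbb EZ=\frac{\langle a_i,v\rangle}{m\beta},\qquad\mathbb EZ^2\le\frac{\|a_i\|_2^2\|v\|_2^2}{m^2\beta^2}\le\frac{\Lambda}{mK},$$
where the last inequality uses (9) and (11). Consequently,
$$\mathbb E\exp(\pm\operatorname{clip}_1(Z))\le1\pm\mathbb EZ+\mathbb EZ^2\le\exp\Big(\pm\mathbb EZ+\frac\Lambda{mK}\Big).$$
The claim follows because $z_i/\beta$ is a sum of $m$ independent copies of $\operatorname{clip}_1(Z)$. ∎

**Proof of Lemma 4.2.** Fix integers $0\le s<t<T$, a coordinate $i$ and a sign. Starting from $t-s$, repeatedly delete the lowest nonzero binary digit until a multiple of $2^K$ remains. Adding $s$ to the resulting numbers gives a *chain*
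$$s\le t_0<t_1<\dots<t_q=t,\qquad q\le K,$$
which depends only on $s$ and $t$.

Condition on any history up to line 3 of iteration $s$ in which a phase starts at $s$ with $G>0$. This fixes $\zeta$ and $\beta$. Let $E_u$ be the event that line 2 of iteration $u$ is executed with the parameters of this phase. For $1\le l\le q$, define $\xi_l$ on $E_{t_l}$ as the error in entry $i$ of the call $\mathrm{Est}(y_{t_l}-y_{t_{l-1}},\zeta)$ made in iteration $t_l$. Outside $E_{t_l}$, set $\xi_l:=0$.

Both the event $E_{t_l}$ and the input of the call are determined by the iterations before $t_l$. Lemma 4.1 therefore gives
$$\mathbb E\big[e^{\pm\xi_l/\beta}\mid\text{iterations before }t_l\big]\le e^{\Lambda/K}.$$
By the tower property, $\mathbb E\exp(\pm\sum_l\xi_l/\beta)\le e^\Lambda$. Since $\zeta/\beta=2\Lambda$, Markov's inequality yields
$$\Pr\Big[\pm\sum_l\xi_l>\zeta\Big]\le e^{-\Lambda}.$$
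On $E_t$ the vector $\tilde g_{t_0}$ is exact, so the estimate computed in line 2 satisfies $[\tilde g_t]_i-\nabla_if(x_t)=\sum_l\xi_l$. A union bound over $s$, $t$, $i$ and the sign bounds the failure probability by $2nT^2e^{-\Lambda}=p$. ∎

## C. Sparse Data and General Oracles

**Proof of Theorem 5.1.** We change only the data structures. We store one vector $\tilde g$ and a max-heap of the scores $\sigma_i(x_t,[\tilde g]_i)$. We also store a stack with one item for each link of the current chain (see Appendix B). An item holds the input and the output of the corresponding call to $\mathrm{Est}$ as sparse lists.

A step changes at most $c$ entries of the residual. The residual update and the two exact scores in line 4 thus take time $O(c)$.

Consider line 2 with $b<2^K$. If $b>1$, the top links of the chain of $t-1$ have lengths $1,2,\dots,b/2$ and cover $[t-b,t-1]$. Pop these links, or none if $b=1$. Subtracting their outputs from $\tilde g$ recovers $\tilde g_{t-b}$. Adding their inputs to $y_t-y_{t-1}$ gives $v=y_t-y_{t-b}$ in time $O(bc)$, using a scratch array. Now call $\mathrm{Est}$, add its output to $\tilde g$, and push the new link.

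The call takes time $O(bc+mr)$, and its output has at most $mr$ nonzeros. This also holds for $m\ge d$, because $\operatorname{nnz}(A)\le dr$. Each output is added once and subtracted at most once. Each changed entry of $\tilde g$ or $x_t$ costs one heap update, in time $O(\log(2n))$.

In a phase of length $N$, the value $b$ occurs at most $N/b$ times. The terms $O(bc)$ therefore sum to $O(NcK)$. By (13), the outputs cost $O(Nr\eta^{-2}K^2\Lambda\log(2n))$.

In the case $b\ge2^K$ and in line 3, we compute the exact gradient, empty the stack and rebuild the heap, in time $O(\operatorname{nnz}(A))$. The former happens at most $N/d$ times, at total cost $O(Nr)$. The latter happens once per phase. Summing over the phases proves the claim. ∎

**Proof of Theorem 5.2.** Omit line 1, and obtain exact gradients from $n$ partial derivatives. In line 2, compute entry $i_{t-1}$ of $\tilde g_t$ exactly. For $j\ne i_{t-1}$, set
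$$[\tilde g_t]_j:=[\tilde g_{t-1}]_j+\gamma_{t-1}\,g_{i_{t-1}j}(x_{t-1}).$$
Recompute the whole gradient instead whenever $\delta\sum_u|\gamma_u|>\zeta$, where the sum runs over the steps since the last exact gradient. Every run is then accurate. Lemma 3.2 does not use (9), so it gives (ii) and bounds the number of phases by $P_t$. Part (i) is unchanged.

Consider a phase of length $N$ starting at $s$. By Cauchy-Schwarz, (5) and (8),
$$\Big(\sum_{u=s}^{s+N-1}|\gamma_u|\Big)^2\le\frac{2N}L\big(F(x_s)-F(x_{s+N})\big)\le\frac{8N^2}L\tau_{\rm SCD}(x_s)=\Big(\frac{2NG}L\Big)^2.$$
The phase thus contains at most $2NG\delta/(L\zeta)=16N\delta/(\eta L)$ recomputations. Apart from these and the starts of phases, each step evaluates at most the three partial derivatives with indices $i_{t-1}$, $j_t$ and $j'_t$. ∎
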